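# Unimodular triangulations and weighted colourings of bad-$K_4$-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that if a graph has no bad subdivision of $K_4$ as a subgraph, then its stable set polytope has a regular unimodular triangulation. A subdivision of $K_4$ is *bad* if it is not t-perfect, so these are the graphs all of whose subgraphs are t-perfect. It follows that their stable set polytopes have the integer decomposition property, and that their weighted chromatic number is given by a min-max formula in terms of vertices, edges, and odd circuits. The decomposition extends to $b$-stable sets.

The theorem generalizes an unpublished result of Gerards and Seymour (1991) on integer decomposition for odd-$K_4$-free graphs, and the result of Gerards and Shepherd (1998) that bad-$K_4$-free graphs are 3-colourable.

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph and let $w:V\to\mathbb Z_+$. The *weighted chromatic number* $\chi_w(G)$ is the least number of stable sets, repetitions allowed, that cover each vertex $v$ at least $w(v)$ times. The incidence vector $\chi^S$ of any stable set $S$ satisfies

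$$(1)\qquad 0\le x_v\le 1\ \ (v\in V),\qquad x_u+x_v\le 1\ \ (uv\in E),\qquad x(VC)\le\lfloor\tfrac12|VC|\rfloor\ \ (C\text{ an odd circuit}).$$

Hence $\chi_w(G)$ is at least

$$(2)\qquad \max\Big\{\max_{v\in V}w(v),\ \max_{uv\in E}\big(w(u)+w(v)\big),\ \max_{C\text{ odd}}\Big\lceil \frac{w(VC)}{\lfloor\frac12|VC|\rfloor}\Big\rceil\Big\}.$$

The graph is *t-perfect* if (1) determines its stable set polytope $P(G)$. The polytope has the *integer decomposition property* if, for each positive integer $k$, every integer vector in $kP(G)$ is a sum of $k$ incidence vectors of stable sets. So $\chi_w(G)$ equals (2) for all $w$ exactly when both properties hold.

Shepherd asked whether t-perfection alone suffices ([11], Problem 8.14). It does not: Laurent and Seymour, and later Benchetrit, found 4-chromatic t-perfect graphs (see [3]). That t-perfect graphs have bounded chromatic number was shown only recently [5], [16].

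On the positive side, integer decomposition was proved for series-parallel graphs by Kilakos and Marcotte [12], and for claw-free t-perfect graphs by Benchetrit [2]. An *odd* $K_4$ is a subdivision of $K_4$ whose four triangles have all become odd circuits. Gerards and Seymour proved integer decomposition for graphs with no odd $K_4$ as a subgraph. Their result is reported in [17], but to our knowledge no proof has appeared.

An odd $K_4$ is *good* if two opposite edges of $K_4$ are left unsubdivided and the other four have become even paths. Otherwise it is *bad*. Barahona and Mahjoub [1] showed that the bad $K_4$'s are the subdivisions of $K_4$ that are not t-perfect. Gerards and Shepherd [9] proved:

(3) each graph without bad $K_4$ is t-perfect.

Thus these graphs form the largest class of t-perfect graphs closed under taking subgraphs. They are 3-colourable [9], which extends a theorem of Catlin [4]. Schrijver [17] proved that for them the system (1) is totally dual integral, which gives a min-max relation for maximum-weight stable sets.

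In this paper we settle the colouring problem for this class, in a strong form:

(4) if $G$ has no bad $K_4$, then $P(G)$ has a regular unimodular triangulation.

Here a triangulation is *unimodular* if the vertices of each maximal simplex form an affine basis of $\mathbb Z^V$. It is *regular* if it consists of the lower faces of a lifting of the vertices. From (4) we obtain, for any graph $G$:

(5) $G$ has no bad $K_4$ $\iff$ the weighted chromatic number is given by (2), for each subgraph of $G$ and each weight function.

Moreover, for these graphs an optimum colouring needs at most $|V|+1$ distinct stable sets. Section 5 gives the corresponding result for $b$-stable sets.

Having a regular unimodular triangulation is strictly stronger than integer decomposition, even for stable set polytopes [14]. Such triangulations were known for perfect graphs (see [14]) and for graphs with a vertex meeting all odd circuits (Engström and Norén [6]). As far as we know, (4) is new already for graphs without odd $K_4$. Statement (4) has no converse, since $P(K_4)$ is a unimodular simplex. We also leave open whether (1) is totally dual integral for every t-perfect graph.

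The proof uses (3) and an orientation theorem of Gerards [8]. It does not use the result of Gerards and Seymour. Several ingredients have earlier sources.

- Lemma 1 is a form of a result of Lovász and Schrijver (see [7]).
- Lemma 2 is a variant of the structure theorem of [9]. Its proof adapts the analysis of bows in [17].
- Lemma 4 is a version of the toric fibre product [19]. Cutting along two vertices is also the method of [12].
- Lemma 6 combines Minty's colouring by potentials [15] with the alcove triangulation (see [13]).

The main new step concerns graphs that contain a good $K_4$. Apart from one small exception, those that do not decompose have an orientation that violates Gerards' condition on just one circuit. This circuit can be dealt with by removing copies of a single stable set.

## 2. Graphs without bad $K_4$

A *node* is a vertex of degree at least 3. A *thread* is a path between two nodes whose inner vertices have degree 2. The four even threads of a good $K_4$ form its *rim*. We use the following remarks on subdivisions of $K_4$ freely.

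- If three of the triangles are odd, so is the fourth.
- An odd $K_4$ is bad if an odd thread is opposite to a thread of length at least 2, or if all three threads at some node have length at least 2.
- Being odd or bad is unaffected if a subpath of a thread, of length at least 2, is replaced by a path of length at least 2 with the same parity.

A *digon* is a pair of threads with the same ends, one even and one odd, both of length at least 2. A graph is *reduced* if it arises from a 3-connected simple graph by replacing each edge by a path or a digon. It is *plain* if no digons are used.

In an oriented graph, the *net length* of a traversed path or circuit is the number of forward edges minus the number of backward edges. The *discrepancy* $\delta(C)$ of a circuit is the absolute value of its net length.

An *odd* $K_3^2$ consists of three odd circuits joined in a ring by three paths, possibly of length 0. Each circuit has two distinct points of attachment, and there are no further intersections. Gerards [8] proved:

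(6) a graph has an orientation with $\delta(C)\le1$ for all circuits $C$ if and only if it contains no odd $K_4$ and no odd $K_3^2$.

**Lemma 1.** *A reduced graph that contains an odd $K_3^2$ contains an odd $K_4$.*

**Proof.** Suppose there is no odd $K_4$. Consider disjoint trees, each a node or a union of threads, and 2-colour them. The *sign* of a thread between two trees is its length plus the colours of its ends, modulo 2. The parity of a circuit formed by such threads and by paths in the trees is the sum of the signs.

A *triad* consists of three such trees $T_1,T_2,T_3$, covering all nodes, with threads of both signs between any two of them. An odd $K_3^2$ gives a triad. Indeed, delete one thread from each of the six arcs of its three circuits, and extend the three remaining trees.

Suppose that two distinct nodes of $T_1$ have threads to $T_3$. Delete a thread $e$ of $T_1$ between these nodes, splitting $T_1$ into $T'$ and $T''$. There are threads $e'$ and $e''$ of different signs from $T'$ and $T''$, respectively, to $T_3$.

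If both $T'$ and $T''$ have threads to $T_2$, these too can be chosen with different signs. A suitable thread between $T_2$ and $T_3$ then gives an odd $K_4$. So we may assume that $T'$ has no thread to $T_2$. Then $T'',\,T_2,\,T_3\cup e'\cup T'$ is a triad with a larger third tree.

Repeating this for $T_1$ and $T_2$, we reach a triad in which each of them has only one node with threads to $T_3$. By 3-connectivity, $T_1$ and $T_2$ are then single nodes $p_1$ and $p_2$, and these are joined by a digon.

Now let the tree $\{p_1\}$ grow in the same way. We obtain a triad with trees $\{p_2\}$ and $\{p_3\}$, where $p_3\ne p_1$. Continuing, we find a circuit $O$ of the underlying 3-connected graph all of whose edges are digons.

Either some vertex outside $O$ has three internally disjoint paths to distinct vertices of $O$, or $O$ is Hamiltonian and has two crossing chords. In both cases $O$ lies in a subdivision of $K_4$. Choosing threads in the digons along $O$, we can make three of its triangles odd, a contradiction. ∎

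An *odd* $P_9$ consists of a hexagon $h_0h_1\cdots h_5$ and three disjoint even paths $L_0,L_1,L_2$, where $L_i$ joins $h_i$ and $h_{i+3}$ and otherwise avoids the hexagon. Deleting the interior of any $L_i$ leaves a good $K_4$.

A *hinge* is a set $X=\{c,h_1,h_2\}$ of nodes such that:

- $h_1h_2$ is an edge, and $c$ is joined to each of $h_1,h_2$ by an even thread;
- two distinct components of $G-X$ each contain a *fork*, that is, a neighbour $z$ of $c$ with two even paths from $z$ through that component to $h_1$ and $h_2$, disjoint except for $z$.

For a subgraph $H$, an *$H$-path* is a path of positive length having its ends, and nothing else, in $H$. A *bridge* of $H$ is an $H$-path of length 1, or a component of $G-VH$ together with its edges to $H$. Its vertices in $H$ are its *attachments*. For a circuit $C$, two $C$-paths *cross* if their ends are four distinct vertices that alternate along $C$.

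**Lemma 2.** *Let $G$ be a plain graph without bad $K_4$, and let $C$ be the rim of an odd $K_4$ in $G$. Then one of the following holds:*

1. *$G$ is an odd $P_9$;*
2. *$G$ has a hinge;*
3. *$C$ is Hamiltonian, all nodes lie in one colour class of $C$, and each edge not on $C$ crosses another such edge.*

**Proof.** As $G$ is plain,

(7) if $G$ is the union of two edge-disjoint subgraphs with at most two common vertices, then one of them contains no circuit.

Let $A$ be the colour class of $C$ that contains the nodes of the given odd $K_4$. A *chord* is an edge with both ends in $A$. A $C$-path is *skew* if it forms odd circuits with the arcs of $C$. Two disjoint crossing skew paths form an odd $K_4$ with $C$. Hence:

(8) a skew $C$-path that crosses a chord is itself a chord.

Next:

(9) Let $s_1s_3$ and $s_2s_4$ be crossing chords. Let $Q$ be a non-skew $C$-path that crosses $s_1s_3$ and does not join $s_2$ and $s_4$. Then $Q$ joins the middle vertices of two opposite arcs of length 2 between consecutive $s_i$. It forms an odd $P_9$ with $C$ and the two chords.

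By symmetry, one end $a$ of $Q$ lies strictly between $s_4$ and $s_1$. The other end $b$ lies in the open $s_1$–$s_3$ arc that contains $s_2$. Let $C'$ be the even circuit obtained by replacing the $a$–$b$ arc through $s_1$ by $Q$. The chord $s_3s_1$, continued along $C$ to $a$, is a skew $C'$-path $Q_1$ of length at least 2.

If $s_2\in VC'$, then $C'$, $Q_1$ and $s_2s_4$ form a bad $K_4$. So $b$ lies strictly between $s_2$ and $s_3$. The chord $s_4s_2$, continued along $C$ to $b$, is then a skew $C'$-path $Q_2$ that crosses $Q_1$.

In the odd $K_4$ formed by $C',Q_1,Q_2$, the threads $Q_1$, $Q_2$ and the $s_3$–$s_4$ arc have length at least 2. As this $K_4$ is good, $as_4$ and $bs_3$ are edges of $C$, and $Q$ is even. By symmetry, $as_1$ and $bs_2$ are edges of $C$. This proves (9), the hexagon being $a\,s_1s_3\,b\,s_2s_4$.

*Suppose that $G$ contains an odd $P_9$, say $H$.* We show that $G=H$. Let $C_0$ be the rim of the good $K_4$ obtained by deleting the interior of $L_0$. Apply (8) and (9) to $C_0$ and its chords $h_1h_2$ and $h_4h_5$. It follows that a $C_0$-path from $h_0$ ends in $\{h_5,h_1,h_3\}$, and a $C_0$-path from $h_3$ ends in $\{h_2,h_4,h_0\}$.

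So no $H$-path joins $h_0$ and $h_2$. Also, no $H$-path joins an inner vertex of $L_0$ to a vertex outside $L_0$, since it could be extended along $L_0$ both to $h_0$ and to $h_3$. By symmetry, every $H$-path has its ends on one thread of $H$.

As $H$ is a subdivision of the triangle-free graph $K_{3,3}$, each bridge of $H$ has all its attachments on one thread. By (7) there are no bridges, so $G=H$.

*Now suppose that $G$ contains no odd $P_9$.* Let $\mathcal K$ be the smallest set of chords that contains the two chords of the given $K_4$, and contains each chord crossing one of its members. The ends of the chords in $\mathcal K$ divide $C$ into at least four even *segments*. Call a $C$-path *long* if it is not in $\mathcal K$ and its ends do not lie in one segment. Call a chord in $\mathcal K$ *central* if it crosses all other members of $\mathcal K$. Then:

(10) each long $C$-path is even and has the same ends as a central chord.

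Indeed, let $Q$ be long. Both open arcs between its ends contain ends of chords in $\mathcal K$. As $\mathcal K$ is connected under crossing, $Q$ crosses some $e\in\mathcal K$. By (8), $Q$ is not skew.

By (9), for each such $e$, any chord crossing $e$ has the same ends as $Q$. So some $g\in\mathcal K$ has the same ends as $Q$, and the chords crossing $g$ cross no other chord. By connectedness, $g$ is central. This proves (10).

Consider a bridge of $C$ that is not in $\mathcal K$. If it contains no long path, its attachments lie in one segment. If it contains a long path, with ends $h_1,h_2$ say, then it has no attachment inside a segment. Such an attachment would be joined to $h_1$ or to $h_2$ by a long path, contrary to (10).

By (7), it follows that there are no bridges of the first kind, and that the segments are threads of $G$. If there are no bridges of the second kind either, then alternative 3 holds.

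So let $Z$ be a bridge containing a long path, with ends $h_1,h_2$. Then $h_1h_2$ is a central chord, and by (7), $Z$ has a further attachment. We claim:

(11) any further attachment $c$ of $Z$ is joined to each of $h_1,h_2$ by a segment. In any tree in $Z$ whose vertices on $C$ are its three leaves $h_1,h_2,c$, the trivalent vertex $z$ is adjacent to $c$ and has even distance to $h_1$ and $h_2$.

Distinct central chords cross, so $ch_j$ is not a central chord. Hence (10) gives the first assertion. Let $cr\in\mathcal K$; this chord crosses $h_1h_2$. Let $P_1,P_2,P_c$ be the three legs of the tree. By (10), $P_1$ and $P_2$ have the same parity.

If $P_c$ has this parity too, consider the tree, the edges $cr$ and $h_1h_2$, and the $h_1$–$h_2$ arc through $r$. They form an odd $K_4$ in which $h_1h_2$ is opposite to $P_c+cr$. This $K_4$ is bad.

So $P_c$ has the other parity. Then the tree, the edge $h_1h_2$, and the two segments at $c$ form an odd $K_4$. As it is good, (11) follows.

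If $Z$ had a fourth attachment, then by (11) it would be $r$, and $\mathcal K=\{h_1h_2,cr\}$. Take a tree in $Z$ whose vertices on $C$ are its four leaves $h_1,h_2,c,r$. By (11), the paths from $h_1$ to $c$ and to $r$ both follow the path from $h_1$ to $h_2$ for at least two edges. But (11), applied to the central chord $cr$ and the attachment $h_1$, says that they separate after one edge. This is a contradiction.

So $Z$ has attachments $c,h_1,h_2$ only. It contains a fork, and the $h_1$–$h_2$ arc through $r$ gives a second fork. Hence $\{c,h_1,h_2\}$ is a hinge. ∎

**Lemma 3.** *Let $G$ be a reduced graph that contains an odd $K_4$ but no bad $K_4$, has no hinge, and is not an odd $P_9$. Then $G$ has an even circuit $R$ with the following properties:*

1. *all nodes lie in one colour class of $R$, and two of them are adjacent;*
2. *each thread not on $R$ is odd;*
3. *$G$ has an orientation with $\delta(R)=2$ and $\delta(Z)\le1$ for every other circuit $Z$.*

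**Proof.** A *resolution* of $G$ is the plain graph obtained by deleting one thread from each digon. It has no hinge, as $G$ has none. Each odd $K_4$ lies in a resolution. By Lemma 2, every odd thread of that resolution is a single edge.

So only the resolution $G_0$ that keeps all even threads can contain an odd $K_4$. Hence each odd $K_4$ uses the even thread of every digon. If $G_0$ were an odd $P_9$, there would therefore be no digons, and $G=G_0$.

So alternative 3 of Lemma 2 holds for $G_0$ and any odd $K_4$. It follows that $G_0$ has a Hamiltonian circuit $R$ with properties 1 and 2. Every second vertex of $R$ has degree 2, so $R$ is the only Hamiltonian circuit of $G_0$. Consequently:

(12) every odd $K_4$ in $G$ contains $R$.

Let $u_1,\dots,u_n$ be the nodes in cyclic order along $R$. Call the threads not on $R$ *links*. A link is either the odd thread of a digon, or a chord that is crossed by another chord. Orient $G$ so that:

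- the thread of $R$ from $u_i$ to $u_{i+1}$ has net length $0$, for $i<n$;
- the thread of $R$ from $u_n$ to $u_1$ has net length $-2$;
- each link from $u_i$ to $u_j$ with $i<j$ has net length $1$.

Then $\delta(R)=2$. Suppose that some circuit $Z\ne R$ has $\delta(Z)\ge2$, and choose $Z$ with the least number $m$ of links. Deleting the links from $Z$ leaves $m$ disjoint subpaths of $R$, possibly single nodes, which we call *pieces*.

If $m=1$, the net length of $Z$ is $\pm1$. If $m=2$, it is $1-1$ when $Z$ avoids the thread $u_nu_1$ of $R$, and $\pm(1+1-2)$ when $Z$ uses it. So $m\ge3$.

Call the $m$ subpaths of $R$ between consecutive pieces *gaps*. A gap splits $Z$ into two circuits, each having at least one and fewer than $m$ links. Their net lengths add up to that of $Z$, so both have discrepancy 1. Hence $Z$ is even, $m\ge4$, and each gap is a skew $Z$-path.

By (12), no two gaps cross on $Z$. Place the nodes of $Z$ in convex position, in the order of $Z$. Then $R$ gives a polygon through them without crossings, which must be the boundary polygon. So each gap has the same ends as a link of $Z$.

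Suppose first that all links of $Z$ belong to digons. Then all gaps are single threads. Consider an odd $K_4$ with rim $R$. Either one of its four even threads contains two gaps, or each of them contains one. Replace those two or four gaps by the parallel links. This gives an odd $K_4$ that contradicts (12).

So we can choose gaps $I_1,I_2,I_3,I_4$, in clockwise order, with parallel links $\ell_1,\dots,\ell_4$, such that $\ell_1$ is a chord. Let $I_j$ run clockwise from $y_j$ to $y_j'$. Some chord $p_1p$ crosses $\ell_1$, with $p_1$ inside $I_1$. Reflecting if necessary, we may assume that $p$ lies strictly between $y_3$ and $y_1$, going clockwise.

Put $q:=y_3'$ if $p$ is inside $I_3$, and $q:=p$ otherwise. Three paths lead from $q$ to the odd circuit $I_1+\ell_1$, and they are disjoint except for $q$:

- the even path that goes clockwise along $R$ to $y_1$;
- the odd path that goes anticlockwise along $R$ to $p$ and then takes the chord $pp_1$;
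- the even path that goes anticlockwise to $y_1'$, using $\ell_3$ and $\ell_2$ in place of $I_3$ and $I_2$.

With $I_1+\ell_1$ they form an odd $K_4$ that does not contain $I_2$. This again contradicts (12). ∎

## 3. Least colourings

A *colouring* of $G$ is a function $\lambda$ that assigns a nonnegative real number to each stable set. Its *size*, its *load*, and its *overlap* at a pair $uv$ of nonadjacent vertices are

$$k=\sum_S\lambda_S,\qquad x=\sum_S\lambda_S\chi^S,\qquad t_{uv}=\sum_{S\supseteq\{u,v\}}\lambda_S .$$

Its *trace* on an induced subgraph $H$ is the colouring of $H$ obtained by replacing each $S$ by $S\cap VH$. If $D$ is a set of nonadjacent pairs, the *$D$-data* of $\lambda$ are its size, its load, and its overlaps at the pairs in $D$.

By an *order* we mean a lexicographic order on colourings, given by a finite sequence of linear functions that together distinguish all colourings. A nonempty polytope of colourings has a unique least element, and this is a vertex.

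Call $(G,D)$ *round* if there is one order with the following property: whenever given integer $D$-data are attained, the least colouring attaining them is integer. Call $G$ *round* if $(G,\emptyset)$ is round.

**Lemma 4.** *Let $G$ be the union of induced subgraphs $G_0,\dots,G_m$, any two of which meet only within $G_0$. For $i\ge1$, let $D_i$ be the set of nonadjacent pairs in $X_i:=VG_0\cap VG_i$. Assume that $X_i$ contains no stable set of size 3 and that $(G_i,D_i)$ is round. Let $D$ be a set of nonadjacent pairs in $G_0$. Then $(G,D)$ is round in each of the following cases:*

1. *there is an order for $G_0$ such that, for all attained integer $D$-data, the least trace on $G_0$ of a colouring of $G$ with these data is integer;*
2. *$(G_0,D)$ is round and $D$ contains each $D_i$.*

**Proof.** Suppose two graphs meet in an induced subgraph on $X$, and have colourings with the same trace on $X$. The colourings of the union with these two traces form a product of nonempty transportation polytopes, one for each stable subset of $X$. If the two colourings are integer, so are all vertices of this product.

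The trace on $X_i$ is determined by the size, the load on $X_i$, and the overlaps at $D_i$. So in case 2, every colouring of $G_0$ with the given data is a trace. This reduces case 2 to case 1.

In case 1, compare colourings of $G$ first by their traces on $G_0$, and then by their traces on $G_1,\dots,G_m$. Break the remaining ties by the coordinates of the traces on $G_0\cup G_1$, on $G_0\cup G_1\cup G_2$, and so on.

The least trace on $G_0$ is integer, and it fixes integer $D_i$-data for each $G_i$. Any colourings of the $G_i$ with these data can be combined with it. So the least colouring has integer traces on all $G_i$. By the first paragraph, its traces on the successive unions are integer as well. ∎

For a nonadjacent pair $uv$, the *even marker* is a new path $uav$, and the *odd marker* is a new path $ubcv$. Let $G^D$ arise from $G$ by adding both markers for each pair in $D$. Extend each stable set $S$ of $G$ to a stable set $\hat S$ of $G^D$ as follows. For each pair in $D$, add $a$ if $u,v\notin S$, add $b$ if $u\notin S$, and add $c$ if $u\in S$ and $v\notin S$.

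The sets $\hat S$ are exactly the stable sets of $G^D$ that, for each pair, meet $\{u,b\}$ and have two vertices on the pentagon formed by the markers. Extend $x$ to $\hat x$ by

$$\hat x_a=k-x_u-x_v+t_{uv},\qquad \hat x_b=k-x_u,\qquad \hat x_c=x_u-t_{uv}.$$

This load has sum $k$ on $\{u,b\}$ and sum $2k$ on the pentagon. Therefore:

(13) the map $S\mapsto\hat S$ carries the colourings of $G$ with $D$-data $k,x,t$ bijectively onto the colourings of $G^D$ with size $k$ and load $\hat x$. In particular, $(G,D)$ is round if $G^D$ is round.

**Lemma 5.** *Let $G'$ arise from $G$ by adding one marker at $uv$. Fix an attained size $k$ and load $x$. Call a colouring with this size and load* extreme *if its overlap at $uv$ is largest (for the even marker) or smallest (for the odd marker).*

*Then, for some extension $x'$ of $x$, the map $S\mapsto\hat S\cap VG'$ carries the extreme colourings bijectively onto the colourings of $G'$ with size $k$ and load $x'$. If $k$ and $x$ are integer and $G'$ is t-perfect, then $x'$ and the extreme overlap are integer.*

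**Proof.** For the even marker, each colouring of $G'$ has $x'_a\le k-x_u-x_v+t_{uv}$. Equality holds exactly when it uses only sets $\hat S\cap VG'$. So take $x'_a$ as large as possible.

For the odd marker, put $x'_b:=k-x_u$. Then $x'_c\le x_u-t_{uv}$, with the same condition for equality. Take $x'_c$ as large as possible.

If $G'$ is t-perfect, this largest value is determined by (1), with the right-hand sides multiplied by $k$. All coefficients are 0 or 1, so the value is integer. ∎

Now let $G$ be oriented. Call a pair $(k,x)$ *circular* if $0\le x_v\le k$ for each vertex $v$, $x_u+x_v\le k$ for each edge $uv$, and

$$(14)\qquad x(VC)\le\tfrac12k\big(|VC|-\delta(C)\big)\quad\text{for each circuit }C.$$

Call a stable set $S$ *circular* if $(1,\chi^S)$ is circular. Note that the size and load of any colouring satisfy (14) for each circuit with $\delta(C)\le1$.

**Lemma 6.** *There is an order with the following property. For each integer circular pair $(k,x)$, there exist colourings of size $k$ and load $x$ that use only circular stable sets, and the least of them is integer.*

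**Proof.** Consider the following system in $\varphi\in\mathbb R^V$:

$$(15)\qquad \varphi\ge0,\qquad x_u\le\varphi_v-\varphi_u\le k-x_v\quad\text{for each arc }(u,v).$$

This is a system of difference constraints. Traversing an edge towards a vertex $z$ has length $k-x_z$ if the edge is forward, and length $-x_z$ if it is backward. So, given $0\le x\le k$, the system is solvable if and only if $(k,x)$ is circular. It then has a componentwise least solution $\varphi$, which is integer if $k$ and $x$ are.

Let $\psi$ be the vector with a coordinate $\psi_0:=0$, and with coordinates $\psi_v:=\varphi_v$ and $\psi_{v'}:=\varphi_v+x_v$ for each $v\in V$. For a circular stable set $S$, let $\varphi^S$ and $\psi^S$ be the corresponding vectors for $(1,\chi^S)$. We take an order whose first two functions, on colourings by circular sets, are

$$(16)\qquad \sum_S\lambda_S\sum_v\varphi^S_v\qquad\text{and}\qquad\sum_S\lambda_S\sum_{p,q}\big(\psi^S_p-\psi^S_q\big)^2 .$$

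We may assume $k\ge1$. For any colouring $\lambda$ under consideration, $\sum_S\lambda_S\varphi^S$ solves (15). So this vector is at least $\varphi$.

For $j=0,\dots,k-1$, define $\psi^j_p:=\lfloor(\psi_p+j)/k\rfloor$. Then $\sum_j\psi^j=\psi$. The vector $\psi$ is nonnegative and satisfies $\psi_v\le\psi_{v'}\le\psi_v+k$ for each vertex. It also satisfies $\psi_{u'}\le\psi_v$ and $\psi_{v'}\le\psi_u+k$ for each arc $(u,v)$. So each $\psi^j$ satisfies the same inequalities with $k$ replaced by 1.

Hence $S_j:=\{v:\psi^j_{v'}>\psi^j_v\}$ is a circular stable set, and $\sum_j\chi^{S_j}=x$. We have $\varphi^{S_j}_v\le\psi^j_v$ for all $v$ and $j$, while $\sum_j\varphi^{S_j}\ge\varphi$. So $\psi^{S_j}=\psi^j$ for each $j$. It follows that the first function in (16) is minimized exactly by the colourings with $\sum_S\lambda_S\psi^S=\psi$.

For these colourings, the integer $\psi^S_p-\psi^S_q$ has the prescribed mean $(\psi_p-\psi_q)/k$. Its mean square is smallest exactly when it takes no values other than the floor and the ceiling of this mean. The colouring $S_0,\dots,S_{k-1}$ achieves this for all $p,q$ at once. So every minimizer of the second function does too.

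Taking $q=0$, we see that the vectors $\psi^S-\lfloor\psi/k\rfloor$ used by a minimizer are $0,1$ vectors. Taking arbitrary $p,q$, we see that they form a chain. A distribution on a chain of $0,1$ vectors is determined by its mean, and $\psi^S$ determines $S$. So the only minimizer is the integer colouring $S_0,\dots,S_{k-1}$. ∎

Lemma 6 and (6) give:

(17) a graph with no odd $K_4$ and no odd $K_3^2$ is round. In particular, $G$ is round if $G-v$ is bipartite for some vertex $v$.

## 4. Triangulating the stable set polytope

**Theorem 1.** *A graph without bad $K_4$ is round.*

**Proof.** Choose a counterexample $G$ with the least sum of the degrees of its nodes and, subject to that, with fewest vertices. By (17), $G-v$ is nonbipartite for each vertex $v$. By Lemma 4, $G$ is connected and no clique separates it.

So $G$ is 2-connected and is not a circuit. Let $m$ be its number of threads. By minimality, any bad-$K_4$-free subdivision of a multigraph with fewer than $m$ edges is round.

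**Claim 1.** Let $D$ be a set of nonadjacent pairs, each joined by an even thread. Let $G^-$ arise from $G$ by deleting the interiors of all threads that join pairs in $D$. Then $(G^-,D)$ is not round.

*Proof.* Suppose it is. For $uv\in D$, let $T$ be the union of the threads joining $u$ and $v$. Then $T^{\{uv\}}-u$ is bipartite, so $(T,\{uv\})$ is round by (13) and (17). By Lemma 4, $(G,D)$ is round.

Adding even markers at the pairs in $D$ creates no bad $K_4$, since each marker is parallel to an even thread. By (3), all graphs obtained in this way are t-perfect.

Now order the colourings of $G$ by maximizing the overlaps at the pairs in $D$ one after another, and then by the order for $(G,D)$. Apply Lemma 5, adding one marker at a time. It shows that for integer size and load, the successive maxima are integer. So $G$ is round, a contradiction. *End of Proof of Claim 1.*

**Claim 2.** $G$ is reduced.

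*Proof.* Let $u,v$ be nonadjacent nodes. Let $G=G_0\cup G_1$, where the two *sides* $G_0,G_1$ are nonempty unions of threads that meet only in $u$ and $v$. By 2-connectivity, each side is connected, and a nonbipartite side contains $u$–$v$ paths of both parities. We show:

(18) a bipartite side is a single thread, and one of the two sides is a single thread or a digon.

Suppose that $G_1$ is bipartite and has at least two threads. Let $G_0'$ be $G_0$ together with the marker whose parity is that of the $u$–$v$ paths in $G_1$. Then $G_0'$ has no bad $K_4$, so it is round and t-perfect. Also, $(G_1,\{uv\})$ is round by (13) and (17).

Fix an attained integer size $k$ and load $x$. Colour $G_1$ by giving each vertex $z$ in one colour class the interval $[0,x_z)$, and each vertex $z$ in the other class the interval $[k-x_z,k)$. The overlap at $uv$ is then $\min\{x_u,x_v\}$ in the even case, and $\max\{0,x_u+x_v-k\}$ in the odd case. No colouring of any graph can go beyond this value.

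The overlaps attained in $G_1$ form an interval, and one of them is also attained in $G_0$. Hence every extreme colouring of $G_0$ is the trace of a colouring of $G$. Order the colourings of $G_0$ first by their overlap, the extreme value coming first, and then by the order for $G_0'$. By Lemma 5, the least trace is integer. So $G$ is round by Lemma 4, a contradiction.

Suppose next that both sides are nonbipartite and have at least three threads. Then $G_0^{\{uv\}}$ and $G_1^{\{uv\}}$ have no bad $K_4$, and so they are round. By (13) and Lemma 4, $(G,\{uv\})$ is round.

A subdivision of $K_4$ that uses a marker at $uv$ lies in one side together with that marker. So $G$ together with the even marker has no bad $K_4$. As in Claim 1, maximizing the overlap first shows that $G$ is round, a contradiction. This proves (18).

Let $\Gamma$ be the simple graph on the nodes, in which two nodes are adjacent if a thread joins them. By (18), and since no edge separates $G$, each edge of $\Gamma$ represents a single thread or a digon. Moreover, $\Gamma$ is 3-connected or a triangle.

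Suppose that $\Gamma$ is a triangle. Then at least two of its edges are digons. As no vertex meets all odd circuits, all three are. Let $D$ consist of the three pairs of nodes, so that $G^-$ consists of three isolated vertices.

Given integer $D$-data, each value $\lambda_S$ is an integer plus or minus $\lambda_{VG^-}$. So the colourings with these data form a segment with integer ends. Hence $(G^-,D)$ is round, contrary to Claim 1. *End of Proof of Claim 2.*

**Claim 3.** $G$ has no hinge.

*Proof.* Let $X=\{c,h_1,h_2\}$ be a hinge, and put $D:=\{ch_1,ch_2\}$. These pairs are nonadjacent, since $G$ is reduced. Write $G^-=G_0\cup G_1$, where $G_0$ and $G_1$ are induced subgraphs that meet in $X$ and each contain one of the forks.

Compared with $G$, the graph $G_i^D$ lacks the two even threads at $c$ and at least three threads of the other fork, while it has four markers. So it is a subdivision of a multigraph with fewer than $m$ edges.

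Suppose that $G_i^D$ contains a bad $K_4$, say $K$. It uses at most one marker for each pair. Let the other fork consist of a vertex $z$ and paths $Q_1,Q_2$. We turn $K$ into a bad $K_4$ in $G$.

- Replace even markers by the even threads of the hinge.
- If $K$ uses exactly one odd marker, at $ch_j$, replace it by $cz+Q_j$.
- If $K$ uses both odd markers and $c$ has degree 2 in $K$, replace them by $Q_1\cup Q_2$.
- If $K$ uses both odd markers and $c$ has degree 3 in $K$, replace them by $Q_1\cup Q_2\cup cz$. Then $z$ takes the place of $c$ as a node, and all three threads at this node change parity. So the new $K_4$ is odd. It is bad, as all three have length at least 2.

Hence $G_i^D$ has no bad $K_4$, and so it is round. By (13) and Lemma 4, $(G^-,D)$ is round, contrary to Claim 1. *End of Proof of Claim 3.*

**Claim 4.** $G$ is not an odd $P_9$.

*Proof.* Suppose it is, and fix an attained integer size and load. The overlaps at $h_ih_{i+3}$ attained by colourings of $L_i$ form an interval. As in Claim 2, its upper end is $\min\{x_{h_i},x_{h_{i+3}}\}$. Its lower end $\ell_i$ is an integer, by Lemma 5.

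The only stable set of the hexagon that contains $h_i$ and $h_{i+3}$ is $\{h_i,h_{i+3}\}$. So the traces on the hexagon are the colourings $\lambda^0+\lambda'$, where $\lambda^0$ takes each set $\{h_i,h_{i+3}\}$ with multiplicity $\ell_i$. Here $\lambda'$ ranges over all colourings of the hexagon with the remaining size and load.

The hexagon is round, and orders are invariant under translation. So the least trace is integer. Each $(L_i,\{h_ih_{i+3}\})$ is round, by (13) and (17). Hence $G$ is round by Lemma 4, a contradiction. *End of Proof of Claim 4.*

By (17) and Lemma 1, $G$ contains an odd $K_4$. Let $D$ be the set of pairs joined by digons, and put $H:=(G^-)^D$. This graph differs from $G$ only in the lengths of the threads in digons. So Lemma 3 applies to $H$. Take the circuit $R$ and the orientation that it provides, and put $\rho:=\frac12|VR|$.

A stable set of $H$ is circular unless it has $\rho$ vertices on $R$. In that case it contains a colour class of $R$. This must be the class without nodes, since two nodes are adjacent. As $VG^-\subseteq VR$, exactly one of the sets $\hat S$ is not circular. Call it $W$.

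Fix attained integer $D$-data for $G^-$. By (13), we may consider instead the colourings of $H$ with size $k$ and load $\hat x$, and these use only sets $\hat S$. Put

$$(19)\qquad \kappa:=\max\{0,\ \hat x(VR)-k(\rho-1)\}.$$

Each such colouring has $\lambda_W\ge\kappa$. So the integer pair $(k-\kappa,\ \hat x-\kappa\chi^W)$ is attained by a colouring. It therefore satisfies (14) for every circuit other than $R$. By (19) it satisfies (14) for $R$ as well. So it is circular.

By Lemma 6, this pair is attained using circular sets only. Hence the least possible value of $\lambda_W$ is $\kappa$. Order the colourings first by $\lambda_W$, and then by the order of Lemma 6 on the remaining sets. The least colouring is then integer. So $(G^-,D)$ is round, contrary to Claim 1. ∎

**Corollary 1a.** *If $G=(V,E)$ has no bad $K_4$, then $P(G)$ has a regular unimodular triangulation. For each positive integer $k$, every integer vector in $kP(G)$ is the sum of $k$ incidence vectors of stable sets, of which at most $|V|+1$ are distinct.*

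**Proof.** Let $\gamma_1,\gamma_2,\dots$ be the linear functions defining the order given by Theorem 1. Let $M$ be the matrix with columns $(\chi^S,1)$. Up to scaling, its kernel has finitely many nonzero vectors of minimal support. For small $\varepsilon>0$, the function $\gamma:=\sum_i\varepsilon^i\gamma_i$ has on each of them the sign prescribed by the order.

Every vector in the kernel is a sign-compatible sum of such vectors. So for each attained size and load, the least colouring is the unique minimizer of $\gamma$. Thus $\gamma$ induces a regular triangulation of $P(G)$, whose simplices are the supports of the least colourings.

Consider the columns of $M$ that belong to a maximal simplex. By Theorem 1, each integer vector in their cone is an integer combination of them. So they form a basis of $\mathbb Z^V\times\mathbb Z$. Both assertions follow. ∎

Equivalently, the toric ideal of $P(G)$ has a squarefree initial ideal [18].

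**Corollary 1b.** *For any graph $G$, the following are equivalent:*

1. *$G$ contains no bad $K_4$;*
2. *for each subgraph $H$ of $G$ and each $w:VH\to\mathbb Z_+$, the number $\chi_w(H)$ equals the bound (2) for $H$.*

**Proof.** Assume the first condition, and let $k\ge1$ be the value of (2). Then $\frac1kw$ satisfies (1) for $H$. By (3) and Corollary 1a, $w$ is a sum of $k$ incidence vectors of stable sets.

Conversely, the second condition implies that each subgraph of $G$ is t-perfect, and a bad $K_4$ is not [1]. ∎

For example, let $G$ have no bad $K_4$ and no odd circuit of length less than $2r+1$, where $r\ge1$. Taking $w\equiv r$ shows that $G$ has a homomorphism to the Kneser graph of $r$-subsets of a $(2r+1)$-set. The case $r=1$ is 3-colourability.

## 5. $b$-stable sets

For $b:E\to\mathbb Z_+$, a *$b$-stable set* is a vector $z\in\mathbb Z_+^V$ with $z_u+z_v\le b_{uv}$ for each edge $uv$. Such vectors satisfy

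$$(20)\qquad x\ge0,\qquad x_u+x_v\le b_{uv}\ \ (uv\in E),\qquad x(VC)\le\lfloor\tfrac12b(EC)\rfloor\ \ (C\text{ an odd circuit}).$$

For graphs without bad $K_4$, this system determines the convex hull of the $b$-stable sets and is totally dual integral [17], [10]. The integer decomposition property carries over as well.

**Theorem 2.** *For any graph $G=(V,E)$, the following are equivalent:*

1. *$G$ contains no bad $K_4$;*
2. *for each $b:E\to\mathbb Z_+$ and each positive integer $k$, every integer vector $x$ for which $\frac1kx$ satisfies (20) is a sum of $k$ $b$-stable sets.*

*If these conditions hold, at most $|V|+1$ distinct $b$-stable sets are needed in the sum.*

**Proof.** Assume the first condition. Put $z:=\lfloor x/k\rfloor$ and $x':=x-kz$, and put $b'_{uv}:=b_{uv}-z_u-z_v$ for each edge $uv$. Then $b'\ge0$. Let $G'$ be the spanning subgraph formed by the edges with $b'_{uv}=1$.

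For an odd circuit $C$ of $G'$ we have $b(EC)=|VC|+2z(VC)$. Hence $\frac1kx'$ satisfies (1) for $G'$. By (3) and Corollary 1a, $x'=\sum_{j=1}^k\chi^{S_j}$ for stable sets $S_j$ of $G'$, of which at most $|V|+1$ are distinct.

If $b'_{uv}=0$, then $x'_u=x'_v=0$, so no $S_j$ contains $u$ or $v$. Edges with $b'_{uv}\ge2$ impose no condition on the $S_j$. So each $z+\chi^{S_j}$ is $b$-stable, and these $k$ vectors add up to $x$.

Conversely, let $H$ be a bad $K_4$ in $G$. By [1], some rational vector $y$ satisfies (1) for $H$ and lies outside $P(H)$. Extend $y$ by zeros, and set $b:=1$ on $EH$ and $b:=2|V|$ on all other edges. Then $y$ satisfies (20).

Choose $k$ with $ky$ integer. A decomposition of $ky$ into $k$ $b$-stable sets would show that $y\in P(H)$. So the second condition fails. ∎
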